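# Patchwise shifted lattice rules and the optimal rate of problem-independent scenario generation for mixed-integer two-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Randomized QMC methods generate scenarios without looking at the optimization problem, so they cannot adapt to the jumps and kinks of a mixed-integer recourse function. We determine how accurately such scenario sets can approximate optimal values. We consider two-stage programs with rational recourse matrix, compact first stage, relatively complete recourse and dual feasibility; integer variables may be unbounded. Costs and right-hand sides depend affinely on a random vector of fixed dimension $d\ge3$ with a smooth, exponentially decaying density. For $1\le p\le2$, the best worst-case $L_p$ error achievable with $n$ probability-weighted scenarios is $n^{-1/2-(3-p)/(2d)}$ up to logarithmic factors. In particular, the optimal mean absolute error is of order $n^{-1/2-1/d}$. The rate is attained by one randomly rotated lattice that is shifted independently on patches of intermediate size. The lower bound rests on a conflict between jumps and kinks. Minimizing the median of several scenario objectives avoids this conflict and gives the root mean square error $O(n^{-1/2-3/(2d)+\varepsilon})$.

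## 1 Introduction

In a two-stage stochastic program a decision $x$ is taken first, and a recourse problem is solved after a random vector $\xi\in\mathbb R^d$ has been observed. For computations, the distribution $P$ of $\xi$ is replaced by a probability measure $Q$ on $n$ scenarios. If the recourse problem contains integer variables, its optimal value has jumps and kinks as a function of $\xi$. Section 2 gives the model and describes these singularities.

Leövey and Römisch [14, 15] apply randomized Quasi-Monte Carlo (QMC) methods to such programs. They point out that the location of the singularities is hidden in the problem data. They therefore work with low order ANOVA terms, and their error estimate consists of a term of order $n^{-1+\delta}$ and a remainder that is small if the effective dimension is low. We ask what can be achieved for the whole integrand: *how accurate can the optimal value be if the scenarios may depend on $P$ but not on the program?*

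Several bounds are known for single types of singularities. For discontinuous integrands with a regular discontinuity set, He and Wang [11] obtain the root mean square error $O(n^{-1/2-1/(4d-2)+\varepsilon})$ for scrambled nets. Stratified sampling gives the exponent $\frac12+\frac1{2d}$, which is optimal for half-spaces in the quadratic mean [1, 4]. Preintegration [10] can be faster, but it needs monotonicity and the location of the jump. In the $L_1$ mean over directions, a cubic grid integrates half-spaces with error $n^{-1}$ up to logarithms [2, 5]. Uniform quadrature of flat kinks of all directions is the problem of approximating zonoids, whose exponent is $\frac12+\frac3{2d}$ [3, 16, 20].

In a mixed-integer program the same scenarios have to handle both types, and none of these results gives the answer. Under the assumptions (A1)–(A3) below and for fixed $d\ge3$, we show that the optimal worst-case exponent of the $L_p$ error is

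$$\gamma_p=\frac12+\frac{3-p}{2d}\qquad(1\le p\le2).$$

For $p=2$ this is the half-space exponent. For $p<2$ the result appears to be new, and the exponent differs from those of both separate problems. No assumption on effective dimension, product structure or general position is made. The constants depend on $d$.

The exponent has the following explanation. A lattice of mesh $\ell\approx n^{-1/d}$ integrates a jump of typical direction with error about $\ell^d$. But it has resonant directions in which a kink produces an error of order $\ell^2$, and the first-stage decision can turn a kink into such a direction. If the lattice is shifted independently on patches of width $L$, the two errors become about $\ell^dL^{(1-d)/2}$ and $\ell^2L^{(d-1)/2}$. They balance at $\ell^{1+d/2}$, which corresponds to $p=1$.

Section 3 introduces these rules and Section 4 contains their error analysis. In Section 5 we show, using two small electricity trading models, that no scenario rule has a better exponent. One of the models has an unbounded integer variable. In Section 6 we obtain a faster rate by minimizing a median of scenario objectives.

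## 2 Mixed-integer two-stage stochastic programs

We consider

$$v(P)=\inf_{x\in X}\int_{\mathbb R^d}f(x,\xi)\,P(d\xi),\qquad f(x,\xi)=\langle c,x\rangle+\Phi(q(\xi),h(\xi)-Vx),\tag{1}$$

where $X\subset\mathbb R^m$, the maps $q=(q_1,q_2)$ and $h$ are affine, and

$$\Phi(u,t)=\inf\{\langle u_1,y\rangle+\langle u_2,z\rangle:\ W_1y+W_2z\le t,\ y\in\mathbb R^{m_1},\ z\in\mathbb Z^{m_2}\}.$$

We assume:

**(A1)** The matrix $W=(W_1,W_2)$ is rational.

**(A2)** $X$ is nonempty and compact. For all $(x,\xi)\in X\times\mathbb R^d$ the second-stage problem is feasible and $q(\xi)\in\{W^\top v:v\le0\}$.

Let $\Gamma$ be a bound for the norms of $c$, $V$, the coefficients of $q$ and $h$, and the points of $X$. The letters $C$ and $\kappa$ denote constants that may change from line to line. They depend only on $d$, $m$, $W$, $\Gamma$ and, later, on the density of $P$.

**Proposition 1.** *Assume (A1) and (A2). Then $|f(x,\xi)|\le C(1+\|\xi\|)^2$ on $X\times\mathbb R^d$. There are unit vectors $a_1,\dots,a_k$, with $k\le C$, and for every $r\ge2$ a family $\mathcal W_r$ of at most $2^{Cr^\kappa}$ continuous functions on $\mathbb R^m\times\mathbb R^d$ with the following properties.*

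*(a) Each $w\in\mathcal W_r$ agrees at every point with one of at most $Cr^\kappa$ polynomials of degree at most two, whose coefficients are bounded by $Cr$.*

*(b) For each $x\in X$ there is a representation with at most $Cr^\kappa$ terms*

$$f(x,\xi)=\sum_\nu w_\nu(x,\xi)\prod_{i=1}^k\mathbf 1_{I_{\nu,i}}(\langle a_i,\xi\rangle)\qquad(\|\xi\|\le r),\tag{2}$$

*where $w_\nu\in\mathcal W_r$ and the $I_{\nu,i}$ are intervals.*

*Proof.* We first bound the integer decisions by the argument of Meyer [17]. The cone $\{b:Wb\le0\}$ is generated by finitely many integer vectors $b_j$, and $\langle q(\xi),b_j\rangle\ge0$ by (A2). Every point of $\{b:Wb\le t\}$ has the form $b_0+\sum_j\lambda_jb_j$ with $Wb_0\le t$, $\|b_0\|\le C\|t\|$ and $\lambda_j\ge0$. Replacing the $\lambda_j$ by their fractional parts preserves feasibility and integrality and does not increase the cost. Hence there is an optimal recourse decision of norm at most $C(1+\|t\|)$. This gives the growth bound. It also shows that for $\|\xi\|\le r$ only $z\in Z_r=\{z\in\mathbb Z^{m_2}:\|z\|\le Cr\}$ are needed.

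Let $\mathcal K=\{t:W_1y\le t\text{ for some }y\}$. The value $\phi(u_1,t)=\min\{\langle u_1,y\rangle:W_1y\le t\}$ is finite on $\{W_1^\top v:v\le0\}\times\mathcal K$. This domain is covered by finitely many closed sets, one for each optimal basis, on which $\phi$ is bilinear. In particular $\phi$ is continuous. The Euclidean projection $\Pi$ onto the polyhedral cone $\mathcal K$ is continuous and piecewise linear. Put

$$g_z(x,\xi)=\langle c,x\rangle+\langle q_2(\xi),z\rangle+\phi\big(q_1(\xi),\Pi(h(\xi)-Vx-W_2z)\big),$$

and let $\mathcal W_r$ consist of the functions $\min_{z\in Z}g_z$ with $\emptyset\ne Z\subseteq Z_r$. Then (a) holds.

Write $\mathcal K=\{t:\langle e_i,t\rangle\ge0\text{ for all }i\}$ with finitely many $e_i$. The decision $z$ is feasible if and only if

$$\langle e_i,h(\xi)-Vx-W_2z\rangle\ge0\quad\text{for all }i.\tag{3}$$

Each of these conditions either does not involve $\xi$ or compares $\langle a_i,\xi\rangle$ with a threshold, where the unit vector $a_i$ does not depend on $x$ and $z$. For each $i$, the thresholds of all $z\in Z_r$ divide the line into at most $|Z_r|+1$ intervals. Once an interval is chosen for every $i$, the set $Z$ of feasible elements of $Z_r$ is fixed, and $f=\min_{z\in Z}g_z$. This proves (b). □

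Thus the jumps lie on hyperplanes with finitely many normals, while the kinks lie on quadrics.

*Remark 1.* This description differs in two respects from Propositions 1 and 2 in [14]. First, the kinks need not be polyhedral. For $0<\xi_1,\xi_2<1$ we have

$$\min\{\tfrac14z-\xi_1y_1+2y_2:\ 0\le y_1\le z\le1,\ y_2\ge0,\ y_2\ge y_1-\xi_2,\ z\in\mathbb Z\}=\min\{0,\tfrac14-\xi_1\xi_2\},$$

which has a kink on a hyperbola.

Second, we do not assume that only finitely many integer decisions occur. Under that assumption and (A2), no condition in (3) can involve $\xi$, since otherwise the second stage would become infeasible along a ray. Then $f(x,\cdot)$ is continuous. Under (A2), jumps in $\xi$ therefore require unbounded integer variables.

## 3 Patchwise shifted lattice rules

From now on $d\ge3$, and we assume:

**(A3)** $P$ has a density $\rho\in C^\infty(\mathbb R^d)$ whose derivatives of every order are bounded, and $\rho(\xi)\le Ce^{-\|\xi\|/C}$.

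All nondegenerate normal distributions satisfy (A3). An *$n$-scenario rule* is a random probability measure with at most $n$ atoms whose law may depend on $P$, but not on the other data of (1). Throughout, $n$ is sufficiently large, and $A\lesssim B$ means $A\le C(\log n)^\kappa B$.

We choose a radius, a mesh and a patch width by

$$R=\lceil\log^2n\rceil,\qquad \ell=C_dR\,n^{-1/d},\qquad \ell^{(d-2)/(d-1)}\le L\le1.\tag{4}$$

Let $\psi\ge0$ be a smooth function supported in $[-1,1]^d$ whose integer translates sum to one. Put $\psi_{s,j}(\xi)=\psi(\xi/s-j)$, and let

$$\mathcal I=\{j\in\mathbb Z^d:L\|j\|_\infty\le R\},\qquad\Psi=\sum_{j\in\mathcal I}\psi_{L,j}.$$

Then $\Psi=1$ on $[1-R,R-1]^d$ and $\Psi=0$ outside $[-R-1,R+1]^d$.

Let $O$ be a Haar distributed orthogonal matrix, let $\sigma$ be independent of $O$ and uniform on $[1,2]$, and put $\Lambda=\sigma\ell O\mathbb Z^d$. Given $(\sigma,O)$, let the shifts $\Delta_j$, $j\in\mathcal I$, be independent and uniform on $\sigma\ell O[0,1)^d$. The *patchwise shifted lattice rule* is

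$$Q_{n,L}=\frac{\tilde Q}{\tilde Q(\mathbb R^d)},\qquad \tilde Q=(\sigma\ell)^d\sum_{j\in\mathcal I}\ \sum_{\xi\in\Lambda+\Delta_j}\psi_{L,j}(\xi)\rho(\xi)\,\delta_\xi.\tag{5}$$

There are $O((R/L)^d)$ patches with $O((L/\ell)^d)$ points each, so (5) has at most $n$ atoms if $C_d$ is large enough. Random shifts go back to [6], and random dilations of lattices are used in [12]. The new feature of (5) is that all patches share the lattice but not the shift.

We first study one patch. For a compactly supported function $G$ let

$$e_\Delta(G)=(\sigma\ell)^d\sum_{\xi\in\Lambda+\Delta}G(\xi)-\int G.$$

If $G$ is smooth, Poisson summation over the dual lattice $\Lambda^*=(\sigma\ell)^{-1}O\mathbb Z^d$ gives

$$|e_\Delta(G)|\le\sum_{\omega\in\Lambda^*\setminus\{0\}}|\hat G(\omega)|.\tag{6}$$

Put $N=d^2$, $r=4dR$ and $\delta=1/n$. An *$s$-bump* is a smooth function $\varphi$, supported in a cube of side $2s$, with $|\partial^\alpha\varphi|\le s^{-|\alpha|}$ for $|\alpha|\le N$. Fix a smooth probability density $\beta$ on $[-1,1]$ and set $\chi_I=\mathbf 1_I*\delta^{-1}\beta(\cdot/\delta)$. A *cut-off* is a function

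$$\chi(\xi)=\prod_{i=1}^k\chi_{I_i}(\langle a_i,\xi\rangle),$$

where the $a_i$ come from Proposition 1 and the intervals $I_i$ have endpoints in $\delta\mathbb Z\cap[-r,r]$. We have

$$|\hat\chi_I(\tau)|\le\mu(\tau):=\min\{2r,|\tau|^{-1}\}\,|\hat\beta(\delta\tau)|,\qquad\int\mu\lesssim1.\tag{7}$$

**Lemma 1.** *Let $\ell\le s\le1$ and $1\le p\le2$.*

*(a) For every measurable $H\ge0$ we have $\mathbb E\sum_{\omega\in\Lambda^*\setminus\{0\}}H(\omega)\le C\ell^d\int H$.*

*(b) For every $s$-bump $\varphi$ and every shift $\Delta$ we have $|e_\Delta(\varphi)|\le Cs^d(\ell/s)^N$.*

*(c) There is a random variable $D_s$, depending only on $\Lambda$, such that $|e_\Delta(\varphi\chi)|\le D_s$ for all $s$-bumps $\varphi$, cut-offs $\chi$ and shifts $\Delta$, and*

$$(\mathbb E D_s^p)^{1/p}\lesssim\ell^d(s/\ell)^{(d-1)(1-1/p)}.$$

*Proof.* (a) For $j\in\mathbb Z^d\setminus\{0\}$ the vector $Oj/(\sigma\ell)$ has a density. It is at most $C\|\omega\|^{-d}$ and vanishes unless $\|j\|\le2\ell\|\omega\|$. At most $C(\ell\|\omega\|)^d$ nonzero $j$ satisfy this inequality.

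(b) Integration by parts gives $|\hat\varphi(\omega)|\le Cs^d(1+s\|\omega\|)^{-N}$. Insert this into (6).

(c) Fourier inversion for the factors of $\chi$ yields

$$|\widehat{\varphi\chi}(\omega)|\le H_s(\omega):=Cs^d\int_{\mathbb R^k}\Big(1+s\Big\|\omega-\sum_i\tau_ia_i\Big\|\Big)^{-N}\prod_i\mu(\tau_i)\,d\tau.$$

The function $H_s$ does not depend on $\varphi$ or $\chi$, and $\int H_s\lesssim1$ by (7).

For a second bound, tile the space by cubes of side $\sigma\ell$ centred at the points of $\Lambda+\Delta$. At most $C(s/\ell)^d$ of them meet the support of $\varphi$, and $\varphi$ varies by at most $C\ell/s$ on each. Since $\delta\le\ell$, the cut-off is nonconstant on at most $C(s/\ell)^{d-1}$ of these cubes. Hence $|e_\Delta(\varphi\chi)|\le C\ell s^{d-1}$.

Define $D_s=\min\{\sum_{\omega\in\Lambda^*\setminus\{0\}}H_s(\omega),\,C\ell s^{d-1}\}$. By (a), $\mathbb ED_s\lesssim\ell^d$. Thus $\mathbb ED_s^p\lesssim\ell^d(\ell s^{d-1})^{p-1}$, which is the claim. □

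## 4 Error analysis of patchwise shifted lattice rules

We put

$$\mathcal E_j(g)=e_{\Delta_j}(g\rho\psi_{L,j}),\qquad\mathcal E(g)=\sum_{j\in\mathcal I}\mathcal E_j(g)=\int g\,d\tilde Q-\int g\Psi\,dP.$$

The support of $\Psi$ lies in the ball of radius $r-2$. By Proposition 1(a), every $w\in\mathcal W_r$ has modulus and Lipschitz constant $\lesssim1$ on $\{\|x\|\le\Gamma,\ \|\xi\|\le r\}$.

Fix a $\delta$-net $X_\delta\subseteq X$ of cardinality at most $Cn^m$. Let $\mathcal G$ be the set of functions $\chi w$, where $\chi$ is a cut-off and $w$ is either the constant $1$ or a member of $\mathcal W_r$ with its first argument fixed in $X_\delta$. Then $\log|\mathcal G|\lesssim1$. The next lemma reduces the error analysis to this finite set.

**Lemma 2.** *Assume (A1)–(A3). For each $x\in X$ there is a nonrandom set $\mathcal G_x\subseteq\mathcal G$ with $|\mathcal G_x|\lesssim1$ such that, for every realization of (5),*

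$$\Big|\int f(x,\cdot)\,d(P-Q_{n,L})\Big|\lesssim\max_{g\in\mathcal G_x}|\mathcal E(g)|+\frac1n.$$

*Proof.* By (4) we have $(\ell/L)^N\le\ell^d\lesssim1/n$. Applying Lemma 1(b) to each of the $\lesssim L^{-d}$ patches gives $|\mathcal E(1)|\lesssim1/n$. By (A3), $\int(1+\|\xi\|)^2(1-\Psi)\,dP\le1/n$. Hence $|\tilde Q(\mathbb R^d)-1|\lesssim1/n$, and it suffices to estimate $\mathcal E(f(x,\cdot))$.

In (2), intersect the intervals with $[1-r,r-1]$, which changes nothing on the support of $\Psi$. Let $I$ be one of the resulting nonempty intervals. Let $I'$ be obtained by rounding its endpoints to the nearest points $t_1,t_2\in\delta\mathbb Z$. Then

$$|\mathbf 1_I-\chi_{I'}|\le\chi_{[t_1-3\delta,t_1+3\delta]}+\chi_{[t_2-3\delta,t_2+3\delta]}.$$

Let $\chi_\nu$ be the cut-off formed from the rounded intervals of the $\nu$-th term, and let $x'\in X_\delta$ satisfy $\|x-x'\|\le\delta$. On the support of $\Psi$ we obtain

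$$\Big|f(x,\cdot)-\sum_\nu\chi_\nu w_\nu(x',\cdot)\Big|\lesssim\delta+\sum\chi'.\tag{8}$$

The last sum has $\lesssim1$ terms. Each $\chi'$ is a cut-off with one interval of length $6\delta$ and all other intervals equal to $[-r,r]$. It satisfies $\int\chi'\Psi\,dP\lesssim\delta$, and therefore $\int\chi'\,d\tilde Q\lesssim|\mathcal E(\chi')|+\delta$. Integrate (8) against $\tilde Q$ and against $\Psi\,dP$. The claim follows with $\mathcal G_x$ consisting of the functions $\chi_\nu w_\nu(x',\cdot)$ and $\chi'$. □

We also need the following case of Wongkew's theorem [21]. Consider the zero set of a nonzero polynomial of degree at most two, a ball of radius $b$, and $0<s\le b$. The points of the ball within distance $s$ of the zero set have volume at most $Csb^{d-1}$, where $C$ depends only on $d$.

**Theorem 1.** *Assume (A1)–(A3), $d\ge3$ and $1\le p\le2$. Let $L=\ell^{1-p/(d-1)}$. Then*

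$$\Big(\mathbb E\sup_{x\in X}\Big|\int f(x,\cdot)\,d(P-Q_{n,L})\Big|^p\Big)^{1/p}\le C(\log n)^\kappa\,n^{-\gamma_p}.$$

*In particular, the same bound holds for $(\mathbb E|v(P)-v(Q_{n,L})|^p)^{1/p}$.*

*Proof.* Until the last step, $L$ may be any width allowed by (4). Fix $g=\chi w\in\mathcal G$. Let $\Sigma$ be the union of the $2k$ hyperplanes given by the interval endpoints of $\chi$ and of the zero sets of all nonzero differences of the polynomial pieces of $w$. By continuity, $w$ is a single polynomial on every connected set that misses $\Sigma$. By Wongkew's bound,

$$\operatorname{vol}\{\xi\in B:\operatorname{dist}(\xi,\Sigma)\le Cs\}\lesssim sb^{d-1}\tag{9}$$

for every ball $B$ of radius $b\ge s$.

*Step 1: regular patches.* Call $j\in\mathcal I$ singular if the cube $Lj+[-L,L]^d$ is within distance $L$ of $\Sigma$, and regular otherwise. By (9), there are $\lesssim L^{1-d}$ singular indices. On a regular patch, $\chi$ is constant and $w$ is a polynomial. So $g\rho\psi_{L,j}$ is an $L$-bump times a factor $\lesssim1$. By Lemma 1(b), the regular patches together contribute $\lesssim(\ell/L)^N\lesssim1/n$ to $\mathcal E(g)$.

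*Step 2: decomposition of $w$.* Let $\zeta$ be a smooth function supported in the unit ball, with integral one and vanishing moments of orders one and two. Put $w_s=w*s^{-d}\zeta(\cdot/s)$. The convolution reproduces quadratic polynomials, so $w_s=w$ at distance greater than $s$ from $\Sigma$. Let $\mathcal S=\{2^{-i}L:i\ge1,\ 2^{-i}L\ge\ell\}$ and write

$$w=w_L+\sum_{s\in\mathcal S}u_s+u_*,\qquad u_s=w_s-w_{2s},\quad u_*=w-w_{\min\mathcal S}.\tag{10}$$

The Lipschitz bound for $w$ gives, on the support of $\Psi$ and for $|\alpha|\le N$,

$$|\partial^\alpha w_L|\lesssim L^{-|\alpha|},\qquad|\partial^\alpha u_s|\lesssim s^{1-|\alpha|},\qquad|u_*|\lesssim\ell.\tag{11}$$

Moreover, $u_s$ vanishes at distance greater than $2s$ from $\Sigma$, and $u_*$ vanishes at distance greater than $2\ell$.

*Step 3: one singular patch.* We estimate the three parts of (10). The function $w_L\rho\psi_{L,j}$ is an $L$-bump times a factor $\lesssim1$. Hence $|\mathcal E_j(\chi w_L)|\lesssim D_L$.

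Next, write $u_s\rho\psi_{L,j}=\sum_{i\in\mathbb Z^d}u_s\rho\psi_{L,j}\psi_{s,i}$. Each term is an $s$-bump times a factor $\lesssim s$. By (9), $\lesssim(L/s)^{d-1}$ terms are nonzero. Hence $|\mathcal E_j(\chi u_s)|\lesssim s(L/s)^{d-1}D_s$.

Finally, the part of the patch where $u_*\neq0$ has volume $\lesssim\ell L^{d-1}$. Since the lattice is $\ell$-separated, (9) also shows that this part contains $\lesssim(L/\ell)^{d-1}$ points of $\Lambda+\Delta_j$. Hence $|\mathcal E_j(\chi u_*)|\lesssim\ell^2L^{d-1}$. Altogether,

$$|\mathcal E_j(g)|\lesssim Y:=D_L+\sum_{s\in\mathcal S}s(L/s)^{d-1}D_s+\ell^2L^{d-1}.$$

The variable $Y$ depends only on $\Lambda$, and not on $g$, $j$ or the shifts. By Lemma 1(c), the $L_p$ norm of the term with index $s$ is

$$\lesssim\ell^2L^{d-1}(s/\ell)^{1-(d-1)/p}\le\ell^2L^{d-1},$$

because $p\le2\le d-1$. As $|\mathcal S|\lesssim1$, we get

$$(\mathbb EY^p)^{1/p}\lesssim\ell^d(L/\ell)^{(d-1)(1-1/p)}+\ell^2L^{d-1}.$$

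*Step 4: summation over the patches.* Conditionally on $(\sigma,O)$, the variables $\mathcal E_j(g)$ are independent and have mean zero. We apply Hoeffding's inequality to the sum over the singular patches and take a union bound over $\mathcal G$. Since $\log|\mathcal G|\lesssim1$, this gives

$$\mathbb E\Big[\max_{g\in\mathcal G}|\mathcal E(g)|^p\ \Big|\ \sigma,O\Big]^{1/p}\lesssim L^{(1-d)/2}Y+\frac1n.$$

By Lemma 2, the left-hand side in the theorem is therefore

$$\lesssim L^{(1-d)/2}\Big(\ell^d(L/\ell)^{(d-1)(1-1/p)}+\ell^2L^{d-1}\Big)+\frac1n.\tag{12}$$

For $L=\ell^{1-p/(d-1)}$, both terms in the bracket equal $\ell^{d+1-p}$, and $L^{(1-d)/2}=\ell^{-(d-1-p)/2}$. Their product is $\ell^{(d+3-p)/2}\lesssim n^{-\gamma_p}$. Since $\gamma_p<1$, the theorem follows. □

*Remark 2.* For $p=2$ and $L=\ell^{(d-2)/(d-1)}$, the bound (12) is $\lesssim\ell^{(d+1)/2}$. So the rule designed for $p=1$ attains the exponents $\gamma_1$ and $\gamma_2$ simultaneously.

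## 5 Lower bounds from two electricity trading models

In both models below, a first-stage cost $\eta$ offsets the expected recourse. The true objective is then flat, and the scenario problem is free to select the decision at which the quadrature error is most favourable. We write $t^+=\max\{t,0\}$.

**Model I (block offer).** A producer chooses a delivery profile $a\in[-1,1]^d$ and a cost $t\in[-1,1]$. After the prices $\xi$ are known, the block is sold either in full or not at all. The second stage is

$$\min\{y_0-\langle\xi,y\rangle:\ \|(y,y_0)\|_\infty\le z,\ \|(y,y_0)-(a,t)\|_\infty\le1-z,\ z\in\mathbb Z\}=-(\langle a,\xi\rangle-t)^+.$$

Let $G(a,t)=\int(\langle a,\xi\rangle-t)^+dP$. The first-stage cost is $\eta$, and

$$X=\{(a,t,\eta):(a,t)\in[-1,1]^{d+1},\ G(a,t)\le\eta\le\max\nolimits_{[-1,1]^{d+1}}G\}.$$

**Model II($a$) (indivisible lots).** Fix $a$ with $0<\|a\|\le1$. A forward position $t\in[-1,1]$ is taken, and the residual load $\langle a,\xi\rangle-t$ is covered by trading whole lots. The second stage is

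$$\min\{z:z\ge\langle a,\xi\rangle-t,\ z\in\mathbb Z\}=\lceil\langle a,\xi\rangle-t\rceil.$$

The first-stage cost is $\eta$, and $X=\{(t,\eta):|t|\le1,\ \eta=-\int\lceil\langle a,\xi\rangle-t\rceil\,dP\}$.

Under (A3), both models satisfy (A1) and (A2) and have $v(P)=0$. In Model II, the matrix $W$ and the bound $\Gamma$ do not depend on $a$. Hence Theorem 1 holds for all these programs with the same constants.

For a finitely supported probability measure $Q$, let $\epsilon_0$ and $\epsilon_a$ denote $|v(P)-v(Q)|$ in Model I and Model II($a$), respectively. The definitions of the models give

$$\int(\langle a,\xi\rangle-t)^+\,d(P-Q)\ge-\epsilon_0\qquad\big((a,t)\in[-1,1]^{d+1}\big),\tag{13}$$

$$\int\lceil\langle a,\xi\rangle-t\rceil\,d(P-Q)\le\epsilon_a\qquad(|t|\le1).\tag{14}$$

**Theorem 2.** *Assume (A3), $d\ge3$ and $1\le p\le2$. There is $c_0>0$, depending only on $P$, such that for large $n$ every $n$-scenario rule satisfies*

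$$\max\Big\{(\mathbb E\epsilon_0^p)^{1/p},\ \sup_{0<\|a\|\le1}(\mathbb E\epsilon_a^p)^{1/p}\Big\}\ge c_0(\log n)^{-2}\,n^{-\gamma_p}.$$

*Proof.* Choose $T=C\log n$ such that $T_0=T/(2\sqrt d)\ge1$ and $\int_{\|\xi\|>T_0}\|\xi\|\,dP\le1/n$. Let $d\theta$ be the uniform probability measure on the unit sphere $\mathbb S$. Fix a realization $Q$ and put

$$\epsilon=\epsilon_0+\Big(\int_{\mathbb S}\epsilon_{\theta/(4T)}^p\,d\theta\Big)^{1/p}+\frac1n.$$

We shall show that

$$\epsilon\ge C^{-1}T^{-2}n^{-\gamma_p}.\tag{15}$$

Since $\gamma_p<1$, the term $1/n$ can then be dropped. The theorem follows by taking $p$-th moments and applying Fubini's theorem.

*Step 1: tails.* By homogeneity, (13) gives

$$\int(\langle\theta,\xi\rangle-t)^+\,d(P-Q)\ge-\max\{1,|t|\}\,\epsilon_0\qquad(\theta\in\mathbb S,\ t\in\mathbb R).\tag{16}$$

In particular, $\int(\pm\xi_i-T_0)^+dQ\le T_0\epsilon_0+1/n$. For $\|\xi\|>T$, the sum of these $2d$ integrands is at least $\|\xi\|/(2\sqrt d)$. Hence

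$$\tau:=\int_{\|\xi\|>T}\|\xi\|\,d(P+Q)\le CT\epsilon.$$

If $\tau\ge1/2$, then (15) holds. We may thus assume that $Q$ has mass at least $1/2$ in the ball $B=\{\|\xi\|\le T\}$. Let $\nu$ be the restriction of $P-Q$ to $B$, so that $|\nu(B)|\le\tau$. Define

$$J(\theta,t)=\nu\{\xi:\langle\theta,\xi\rangle>t\},\qquad J^*(\theta)=\sup_t|J(\theta,t)|,$$

$$K(\theta,t)=\int(\langle\theta,\xi\rangle-t)^+d\nu=\int_t^\infty J(\theta,t')\,dt'.$$

*Step 2: jumps are small on average over directions.* Let $|t|\le2T$. The function $\lceil(\langle\theta,\xi\rangle-t)/(4T)\rceil$ equals the indicator of $\{\langle\theta,\xi\rangle>t\}$ on $B$. Outside $B$, its modulus is at most $2\|\xi\|$. So (14) gives

$$J(\theta,t)\le\epsilon_{\theta/(4T)}+2\tau.$$

This extends to all $t$, because $J(\theta,\cdot)$ is constant on each side of $[-T,T]$. The opposite bound follows from

$$-J(\theta,t)=\lim_{t'\downarrow t}J(-\theta,-t')-\nu(B).$$

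Therefore $J^*(\theta)\le\epsilon_{\theta/(4T)}+\epsilon_{-\theta/(4T)}+3\tau$, and

$$\Big(\int_{\mathbb S}J^*(\theta)^p\,d\theta\Big)^{1/p}\le CT\epsilon.\tag{17}$$

*Step 3: kinks are small in every direction.* Let $I=[-2T,2T]$. By (16),

$$K(\theta,t)\ge-2T\epsilon_0-3\tau\ge-CT\epsilon\qquad(t\in I).$$

This bound is one-sided. To complete it, observe that

$$S(\theta):=\int_IK(\theta,t)\,dt=\frac12\int(\langle\theta,\xi\rangle+2T)^2\,d\nu$$

is a polynomial of degree at most two in $\theta$. Since $|K|\le3TJ^*$ on $I$, we have $|S(\theta)|\le12T^2J^*(\theta)$. All norms on the restrictions of such polynomials to $\mathbb S$ are equivalent. Hence (17) gives

$$\max_{\mathbb S}|S|\le C\int_{\mathbb S}|S|\,d\theta\le CT^3\epsilon.$$

Together with the one-sided bound, this yields

$$\int_I|K(\theta,t)|\,dt\le CT^3\epsilon\qquad\text{for every }\theta\in\mathbb S.\tag{18}$$

*Step 4: combination of both bounds.* Let $\lambda\ge1$ and $s=1/(2\lambda)$, and put

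$$U(\theta,t)=K(\theta,t-s)-2K(\theta,t)+K(\theta,t+s)=\int\big(s-|\langle\theta,\xi\rangle-t|\big)^+d\nu.$$

This function vanishes for $|t|>T+s$. It satisfies $|U|\le2sJ^*(\theta)$ and, by (18), $\int|U|\,dt\le CT^3\epsilon$. Hölder's inequality gives

$$\int U^2\,dt\le(2sJ^*(\theta))^p\,(4T)^{p-1}\,(CT^3\epsilon)^{2-p}.$$

Integrating over $\theta$ and using (17), we obtain

$$\int_{\mathbb S}\int U^2\,dt\,d\theta\le Cs^pT^4\epsilon^2.$$

The Fourier transform of $U(\theta,\cdot)$ at $u\in\mathbb R$ is $\big(\sin(\pi su)/(\pi u)\big)^2\hat\nu(u\theta)$. For $|u|\le\lambda$, the first factor is at least $(2s/\pi)^2$. Polar coordinates and Plancherel's theorem now yield

$$\int_{\|\omega\|\le\lambda}|\hat\nu(\omega)|^2d\omega\le C\lambda^{d-1}s^{-4}\int_{\mathbb S}\int U^2\,dt\,d\theta\le C\lambda^{d+3-p}T^4\epsilon^2.\tag{19}$$

*Step 5: the spectrum of $\nu$ cannot be small.* We use the Cassels–Montgomery argument (see [18, Chapter 6] and [4]). The function $H(\omega)=\prod_i(1-\sqrt d\,|\omega_i|/\lambda)^+$ takes values in $[0,1]$ and is supported in $\{\|\omega\|\le\lambda\}$. Its Fourier transform is nonnegative, and $\hat H(0)=(\lambda/\sqrt d)^d$. Write the restriction of $Q$ to $B$ as $Q_B=\sum_j\pi_j\delta_{\xi^j}$. Since $\sum_j\pi_j\ge1/2$ and there are at most $n$ terms,

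$$\int_{\|\omega\|\le\lambda}|\hat Q_B|^2\ge\sum_{i,j}\pi_i\pi_j\hat H(\xi^i-\xi^j)\ge\frac{(\lambda/\sqrt d)^d}{4n}.$$

The Fourier transform of $\rho\mathbf 1_B$ has $L_2$ norm at most $\|\rho\|_2$. So for $\lambda=Cn^{1/d}$ with $C$ large, the left-hand side of (19) is at least one. This proves (15). □

Theorems 1 and 2 together show that $\gamma_p$ is the optimal worst-case exponent for the error of optimal values. Step 4 is the place where jumps and kinks interact. Model II controls an average over directions, Model I controls every direction, and (19) shows that both cannot be too small.

## 6 Minimizing the median of scenario objectives

The bound of Theorem 2 concerns the minimization of one expectation. It can be overcome with the same total number of scenarios, because at each fixed decision most lattices are not resonant. Medians of randomized lattice rules are used for integration in [9], and medians of empirical objectives are minimized in [13].

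Let $M=2\lfloor e^{\sqrt{\log n}}\rfloor+1$ and $n'=\lfloor n/M\rfloor$. Let $Q^1,\dots,Q^M$ be independent copies of $Q_{n',1}$, and define

$$F_n(x)=\operatorname*{median}_{1\le i\le M}\int f(x,\cdot)\,dQ^i.$$

**Theorem 3.** *Assume (A1)–(A3) and $d\ge3$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that*

$$\Big(\mathbb E\sup_{x\in X}\Big|F_n(x)-\int f(x,\cdot)\,dP\Big|^2\Big)^{1/2}\le C_\varepsilon\,n^{-1/2-3/(2d)+\varepsilon}.$$

*In particular, the same bound holds for the root mean square error of $\inf_XF_n$ as an estimate of $v(P)$.*

*Proof.* We use the notation of Sections 3 and 4 with $n'$ in place of $n$ and with $L=1$. We first show that every $g=\chi w\in\mathcal G$ satisfies

$$\mathbb E|\mathcal E(g)|\lesssim\ell^{(d+3)/2}.\tag{20}$$

There are $\lesssim1$ patches, so it suffices to treat one of them. We use the decomposition (10). By Lemma 1(c), the term $w_L$ contributes $\lesssim\ell^d\le\ell^{(d+3)/2}$.

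Let $G_s=u_s\rho\psi_{1,j}$. By (9) and (11), $\|\partial^\alpha G_s\|_2\lesssim s^{3/2-|\alpha|}$ for $|\alpha|\le d$. The Cauchy–Schwarz inequality with weight $(1+s\|\omega\|)^d$ gives $\|\hat G_s\|_1\lesssim s^{(3-d)/2}$. By (7), multiplication by $\chi$ increases this norm by a factor $\lesssim1$. So (6) and Lemma 1(a) yield

$$\mathbb E|\mathcal E_j(\chi u_s)|\lesssim\ell^ds^{(3-d)/2}\le\ell^{(d+3)/2}.$$

The remaining function $G_*=\chi u_*\rho\psi_{1,j}$ has $\|G_*\|_2^2\lesssim\ell^3$. Parseval's identity with respect to the shift and Lemma 1(a) give

$$\mathbb E\,\mathcal E_j(\chi u_*)^2=\mathbb E\sum_{\omega\in\Lambda^*\setminus\{0\}}|\hat G_*(\omega)|^2\le C\ell^d\|G_*\|_2^2\lesssim\ell^{d+3}.$$

This proves (20).

By (20), $|\mathcal G_x|\lesssim1$ and Markov's inequality, there is $b\lesssim\ell^{(d+3)/2}$ such that for every $x\in X$

$$\mathbb P\Big(\max_{g\in\mathcal G_x}|\mathcal E(g)|>b\Big)\le\frac14.$$

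By Hoeffding's inequality, this event occurs for more than half of the $M$ copies with probability at most $e^{-M/8}$. The logarithm of the number of distinct sets $\mathcal G_x$ is $\lesssim1$, whereas $M$ grows faster than every power of $\log n$. Hence, with probability at least $1-n^{-2}$, for every $x$ a majority of the copies satisfies $\max_{g\in\mathcal G_x}|\mathcal E(g)|\le b$.

On this event, Lemma 2 shows that the error of the median is $\lesssim b+1/n'$, uniformly in $x$. On the complementary event, it is $\lesssim1$ by the growth bound for $f$. Since $n'=n^{1-o(1)}$ and $\frac12+\frac3{2d}\le1$, the theorem follows. □

## 7 Conclusions

Under (A1)–(A3) and for fixed $d\ge3$, scenario sets chosen without knowledge of the program have the optimal worst-case exponent $\frac12+\frac1d$ for the mean absolute error of optimal values. For the root mean square error the exponent is $\frac12+\frac1{2d}$. One patchwise shifted lattice rule attains both, up to logarithmic factors. The Monte Carlo exponent $\frac12$ (cf. [7]) can therefore be improved on the whole class. Rates close to $n^{-1}$, however, require further hypotheses such as the low effective dimension used in [14, 15]. The median of several scenario objectives converges faster than any single scenario set can in the worst case.

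The results are asymptotic, and we make no claim about sample sizes used in practice when $d$ is large. Theorem 2 is a worst-case statement for probability weights. It does not cover the subclass with finitely many integer decisions, whose integrands are continuous in $\xi$. We have not determined the optimal powers of $\log n$ or the optimal exponent for convergence in probability, and we do not claim that Theorem 3 is optimal. For the underlying structure and stability theory of mixed-integer recourse we refer to [8, 19].

## References

1. Alexander, R.: Geometric methods in the study of irregularities of distribution. Combinatorica **10**, 115–136 (1990).
2. Beck, J., Chen, W. W. L.: Irregularities of point distribution relative to half-planes I. Mathematika **40**, 102–126 (1993).
3. Bourgain, J., Lindenstrauss, J., Milman, V.: Approximation of zonoids by zonotopes. Acta Mathematica **162**, 73–141 (1989).
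4. Brandolini, L., Colzani, L., Travaglini, G.: Irregularities of distribution for bounded sets and half-spaces. arXiv:2209.11435 (2022).
5. Chen, W. W. L., Travaglini, G.: An $L^1$ estimate for half-space discrepancy. arXiv:1005.1463 (2010).
6. Cranley, R., Patterson, T. N. L.: Randomization of number theoretic methods for multiple integration. SIAM Journal on Numerical Analysis **13**, 904–914 (1976).
7. Eichhorn, A., Römisch, W.: Stochastic integer programming: limit theorems and confidence intervals. Mathematics of Operations Research **32**, 118–135 (2007).
8. Römisch, W., Vigerske, S.: Quantitative stability of fully random mixed-integer two-stage stochastic programs. Optimization Letters **2**, 377–388 (2008).
9. Goda, T., L'Ecuyer, P.: Construction-free median quasi-Monte Carlo rules for function spaces with unspecified smoothness and general weights. SIAM Journal on Scientific Computing **44**, A2765–A2788 (2022).
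10. Griewank, A., Kuo, F. Y., Leövey, H., Sloan, I. H.: High dimensional integration of kinks and jumps – smoothing by preintegration. Journal of Computational and Applied Mathematics **344**, 259–274 (2018).
11. He, Z., Wang, X.: On the convergence rate of randomized Quasi-Monte Carlo for discontinuous functions. SIAM Journal on Numerical Analysis **53**, 2488–2503 (2015).
12. Krieg, D., Novak, E.: A universal algorithm for multivariate integration. Foundations of Computational Mathematics **17**, 895–916 (2017).
13. Lecué, G., Lerasle, M., Mathieu, T.: Robust classification via MOM minimization. Machine Learning **109**, 1635–1665 (2020).
14. Leövey, H., Römisch, W.: Randomized QMC methods for mixed-integer two-stage stochastic programs with application to electricity optimization. In: Monte Carlo and Quasi-Monte Carlo Methods, Springer, Cham (2020).
15. Leövey, H., Römisch, W.: Quasi-Monte Carlo methods for two-stage stochastic mixed-integer programs. Mathematical Programming **190**, 361–392 (2021).
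16. Matoušek, J.: Improved upper bounds for approximation by zonotopes. Acta Mathematica **177**, 55–73 (1996).
17. Meyer, R. R.: On the existence of optimal solutions to integer and mixed-integer programming problems. Mathematical Programming **7**, 223–235 (1974).
18. Montgomery, H. L.: Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis. American Mathematical Society, Providence (1994).
19. Schultz, R.: Stochastic programming with integer variables. Mathematical Programming **97**, 285–309 (2003).
20. Siegel, J. W.: Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285 (2023).
21. Wongkew, R.: Volumes of tubular neighbourhoods of real algebraic varieties. Pacific Journal of Mathematics **159**, 177–184 (1993).
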